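# Limits of timing precision in noisy neuron ensembles at arbitrary coupling: a sum rule for onset responses and the role of inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The timing of the response to a step input is studied for $N$ FitzHugh-Nagumo (FN) neurons which are subject to independent white noises of intensity $\beta$ and are initially in a stationary state. The couplings are instantaneous, and their wiring and strength are arbitrary. No moment closure or linearization is used.

Without self-couplings, the squared precisions for $N$ orthogonal input patterns obey a sum rule. It involves the network only through its mean damping rate $\lambda$. Hence no observable times a uniform step of height $A$ with an error below $\beta/(AN\sqrt{2\lambda})$.

For excitatory couplings and increasing readouts, we prove a bound of the central-limit order $\beta/(A\sqrt N)$, uniformly in the coupling strength. It requires the leak to be bounded over the voltages visited, and the latency to be below an explicit recovery time. Linear neurons show that the constant in the first bound is optimal, as is that in the second when recovery is absent.

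Finally, we construct a network of cubic FN neurons with inhibition and suitably wide sigmoid synapses. For small $\beta\ge 1/N$, its output neuron fires with high probability in a window of width $O[\beta(1+\beta^2\ln N)/N]$. This is the optimal order at bounded $\lambda$ when $\beta^2\ln N\le1$.

## I. INTRODUCTION

A neural code based on firing times is useful only to the extent that these times are reproducible [1,2]. Single neurons in a working brain are noisy, and it has long been expected that precision is recovered by pooling many of them [3]. The basic quantitative question is how much precision $N$ noisy neurons can provide, and what their couplings contribute.

Hasegawa [4] addressed this question for a FN ensemble receiving a rectangular input spike. Extending the moment method of Rodriguez and Tuckwell [5], he obtained a dynamical mean-field (DMF) theory of local and global fluctuations, under the assumptions of weak noises and Gaussian distributions. In his calculations, excitatory coupling reduced the jitter of individual neurons. The jitter of the ensemble-averaged voltage remained proportional to $1/\sqrt N$ and hardly changed with the coupling [his Eq. (E2)]. He attributed this law to the central-limit theorem. Coupled neurons are not independent, however, and the calculation does not tell whether other couplings could do better.

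Other work points in both directions. The $1/\sqrt N$ law is familiar for coupled oscillators [6], and a linearized phase theory shows it to be the best possible for their long-time phase diffusion [7]. On the other hand, inhibitory feedback suppresses collective noise [8], and tightly balanced networks can encode an amplitude with an error of order $1/N$ [9]. Kadmon, Timcheck and Ganguli [10] gave a mean-field theory of this effect for noisy rate neurons. A $1/N$ sensitivity is also known for coupled mechanical oscillators [11]. These results concern particular architectures or linearized dynamics.

The purpose of this paper is to find limits valid for nonlinear networks of any wiring and any coupling strength. We treat the onset response of a stationary network with instantaneous couplings and obtain three results.

1. Without self-couplings, and at a given mean damping rate, there is a fixed budget of timing precision which couplings can only distribute among input patterns. Spending all of it on one pattern gives a $1/N$ limit with an optimal constant (Theorem 1).
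2. For increasing readouts, bounded leak and short latency, excitation of any strength cannot overcome the $1/\sqrt N$ law (Theorem 2).
3. With inhibition, the firing time of a cubic FN neuron reaches the order $\beta/N$ for small $\beta$ in the range $N^{-1}\le\beta\le(\ln N)^{-1/2}$. At fixed small $\beta$ it comes within a factor $\ln N$ of this order (Theorem 3).

Several ingredients are known. The balance between phase-space contraction and diffusion is standard [12]. Ito and Dechant [13] showed that temporal Fisher information bounds the speed of every observable and decreases under Markov evolution. Our proof for excitatory networks is a monotone version of coupling by change of measure [14], and the feedback mechanism in Theorem 3 is that of Refs. [8-10].

The closest precedents of the sum rule known to us are two. Ganguli, Huh and Sompolinsky [15] found a trace identity for the Fisher memory of linear discrete-time networks. Anderson [16], following a strategy of Ripsman, Kell and Hilfinger, derived a trade-off among stationary Fano factors of birth-death networks from an information balance, and also treated unfrustrated networks. Neither concerns response timing.

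In Sec. II we state the two bounds and compare them with solvable cases and with DMF theory. In Sec. III we present the network which attains the $1/N$ law. Section IV contains conclusions and discussion. Detailed proofs are given in Appendices A-C.

## II. NEURON ENSEMBLES

### A. Model and measures of precision

We consider
$$dx_i=[F(x_i)-c\,y_i+H_i(x)+v_i\Theta(t)]\,dt+\beta\,dW_i, \tag{1}$$
$$dy_i=(b\,x_i-d\,y_i+e)\,dt,\qquad i=1,\dots,N. \tag{2}$$
Here the $W_i$ are independent Wiener processes, $\beta,b,d>0$, $c\ge0$, and $\Theta$ is the unit step. The input pattern $v$ is called *uniform* if $v_i=A>0$ for all $i$. A rectangular input spike agrees with the step until it ends, so our results apply to it up to that time.

We assume that $F$ is smooth, that $F'$ is bounded above, and that $F''$ grows at most polynomially. The functions $H_i$ are smooth, with bounded first and second derivatives. The main example is the *cubic model*
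$$F(x)=kx(x-a)(1-x),\qquad H_i(x)=h_i+\sum_jw_{ij}G(x_j),\qquad G(x)=\frac1{1+e^{-(x-\theta)/\alpha}}, \tag{3}$$
with $k,c,\theta,\alpha>0$, $0<a<1$, and constant holding currents $h_i$. The ensemble of Ref. [4] has $h_i=0$, $w_{ii}=0$, and $w_{ij}=w/N$ for $i\neq j$.

A network has *no self-couplings* if $\partial H_i/\partial x_i=0$ for all $i$. It is *excitatory* if $\partial H_i/\partial x_j\ge0$ for all $i,j$.

Before the input, the state $z=(x,y)$ follows a *resting law* $\mathsf P$. By this we mean a stationary distribution for $v=0$ with all moments finite. It need not be unique or close to a fixed point.

For cubic $F$, the generator $\mathcal L$ at $v=0$ satisfies
$$\mathcal L|z|^{2j}\le C_j-c_j|z|^{2j},\qquad j=1,2,\dots, \tag{4}$$
with $c_j>0$, because the cubic term dominates couplings of linear growth. By the usual Lyapunov argument [17], stationary distributions then exist, and each has $\langle|z|^{2j}\rangle\le C_j/c_j$.

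Every resting law has a density. Indeed, the fields $\partial/\partial x_i$ and their commutators with the drift span $\mathbb R^{2N}$ since $b>0$, so Hörmander's theorem [18] applies.

**Timing error of an observable**

An *observable* is a fixed measurable functional of the path in a sliding window,
$$Y_t=\varphi\big(z(t+r):0\le r\le\ell\big),\qquad t\ge0,$$
where $\ell=0$ is allowed. Suppose that its mean and variance are continuous in $t$ and that its mean has a right derivative. Its timing error is
$$\delta t=\frac{\sqrt{\operatorname{Var}Y_t}}{|d\langle Y_t\rangle/dt|}, \tag{5}$$
with $\delta t=\infty$ if the derivative vanishes. For $Y=x_i$ and for $Y=X\equiv N^{-1}\sum_ix_i$, these are the local and global jitters $\delta t_{o\ell}$ and $\delta t_{og}$ of Ref. [4], now formed from the exact moments.

**Firing window**

Let $R(x)$ be a continuous readout, such as $x_i$ or $X$, and let
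$$T=\inf\{t\ge0:R(x(t))\ge\theta\}.$$
For $0<\epsilon<1/2$, we call $(t_1,t_2]$ a *firing window* if
$$\operatorname{Prob}(t_1<T\le t_2)\ge1-\epsilon,\qquad 0<t_1<t_2\le2t_1. \tag{6}$$
The last condition says that the jitter does not exceed the latency. It excludes, for instance, a readout which is already at threshold when the input arrives.

### B. Sum rule for arbitrary couplings

We define the mean damping rate at rest and the corresponding central-limit jitter by
$$\lambda=d-\frac1N\sum_i\langle F'(x_i)\rangle_{\mathsf P},\qquad \delta_0=\frac{\beta}{A\sqrt{2\lambda N}}. \tag{7}$$

**Theorem 1.** *Consider a network without self-couplings, in any resting law. Then $\lambda>0$, and the following statements hold.*

*(a) Let $v^1,\dots,v^N$ be orthogonal input patterns with $|v^j|^2=NA^2$. For each pattern choose any observable and any time, and let $\delta t_j$ be the timing error. Then*
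$$\frac1N\sum_{j=1}^N\frac1{\delta t_j^2}\le\frac1{\delta_0^2}. \tag{8}$$

*(b) For the uniform input, every observable satisfies, at every time,*
$$\delta t\ge\frac{\delta_0}{\sqrt N}=\frac{\beta}{AN\sqrt{2\lambda}}. \tag{9}$$

*(c) For the uniform input, every firing window of every readout satisfies*
$$t_2-t_1\ge2\arcsin(1-2\epsilon)\,\frac{\beta}{AN\sqrt{2\lambda}}. \tag{10}$$

*Proof.* In Appendix A we construct a positive definite $N\times N$ matrix $J$, independent of the input, such that
$$\operatorname{Tr}J=\frac{2N\lambda}{\beta^2}, \tag{11}$$
$$|\langle Y_{t'}\rangle-\langle Y_t\rangle|\le\sqrt{v^{\mathsf T}Jv}\int_t^{t'}\sqrt{\operatorname{Var}Y_s}\,ds. \tag{12}$$
The second relation holds for every pattern $v$ and every observable whose second moment is bounded on $[t,t']$.

It follows that $\delta t^{-2}\le v^{\mathsf T}Jv$. The sum of the right-hand sides over the orthogonal patterns is $NA^2\operatorname{Tr}J=N/\delta_0^2$, which proves (a). For a single pattern, $v^{\mathsf T}Jv\le|v|^2\operatorname{Tr}J$ proves (b).

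For (c), let $Y_t$ be the indicator that $R\ge\theta$ somewhere in $[t,t+t_1]$. Put $P(t)=\langle Y_t\rangle$ and $\delta=t_2-t_1$. Equation (6) gives $P(0)\le\epsilon$. It also gives $P(\delta)\ge1-\epsilon$, since $\delta\le t_1$.

By Eq. (12), $P$ is Lipschitz, and almost everywhere
$$|P'|\le(\sqrt N/\delta_0)\sqrt{P(1-P)}.$$
Thus $\arcsin(2P-1)$ changes at a rate of at most $\sqrt N/\delta_0$. This yields Eq. (10). ∎

The weights do not appear in Eq. (11) because couplings between different neurons do not contribute to the divergence of the drift. They can compress the resting distribution in one direction only at the expense of other directions.

For the cubic model, $F'$ is quadratic. In the notation of Ref. [4] we therefore have exactly
$$\lambda=d-f_1-3f_3\gamma_{1,1},\qquad f_j=F^{(j)}(\mu_1)/j!, \tag{13}$$
where $\mu_1=\langle X\rangle$ and $\gamma_{1,1}=N^{-1}\sum_i\langle(x_i-\mu_1)^2\rangle$ are taken at rest. The resting mean and variance of single-neuron voltages thus limit the precision of every collective response.

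### C. Excitatory couplings

For $\Lambda\ge0$, let $K$ be the impulse response of a linear neuron with leak $\Lambda$:
$$K'=-\Lambda K-b\tilde K,\qquad \tilde K'=cK-d\tilde K,\qquad K(0)=1,\quad\tilde K(0)=0. \tag{14}$$
Let $\tau_0\in(0,\infty]$ be the first zero of $K$, and put
$$\Gamma(t,\tau)=\Big(\int_t^\tau K(s)^2\,ds\Big)^{1/2},\qquad 0\le t<\tau<\tau_0.$$
These quantities do not depend on $N$ or on the couplings.

**Theorem 2.** *Consider an excitatory network, with self-couplings allowed, in any resting law and with the uniform input. Fix $0<\tau<\tau_0$.*

*(a) Suppose that $F'\ge-\Lambda$ everywhere. Let $Y$ be a nondecreasing functional of the voltage paths. At every time with $t+\ell<\tau$ at which its mean is rising,*
$$\delta t\ge\frac{\beta}{A\sqrt N}\,\frac{\Gamma(t+\ell,\tau)}{K(t+\ell)}. \tag{15}$$

*(b) Suppose only that $F'\ge-\Lambda$ on an interval $\mathcal I$. Let $R$ be nondecreasing in each voltage, and let $0<t_1<t_2\le2t_1$ with $t_2<\tau$. Assume that, with probability at least $1-\epsilon$, both $t_1<T\le t_2$ and all voltages lie in $\mathcal I$ during $[-\tau,T]$. Then*
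$$t_2-t_1\ge2\Phi^{-1}(1-\epsilon)\,\frac{\beta}{A\sqrt N}\,\frac{\Gamma(t_2,\tau)}{K(t_1)}, \tag{16}$$
*where $\Phi$ is the standard normal distribution function.*

The proof is given in Appendix B. Its idea is that a small depolarizing fluctuation before the input makes up for a late input. Excitation can only pass this head start on to other neurons. The required fluctuation is therefore the same for all excitatory networks.

Part (b) covers the cubic model. For the parameters of Ref. [4] ($k=0.5$, $a=0.1$, $b=0.015$, $c=1$, $d=0.003$), the interval $\mathcal I=[-4/15,1]$ gives $\Lambda=0.45$ and $\tau_0\simeq6.5$. The latencies of 4 to 5 reported there lie below $\tau_0$.

Some networks with inhibition obey the same bound. Suppose that there are signs $s_i=\pm1$ with $s_is_j\,\partial H_i/\partial x_j\ge0$. The substitution $(x_i,y_i)\to s_i(x_i,y_i)$ gives an excitatory network with inputs $\pm A$. Appendix B uses only $v_i\le A$ and the slope bound for each neuron. Hence (b) holds for the firing time of any single neuron, whose sign we may take to be $+1$. Under the remaining hypotheses of (b), a neuron can beat the $1/\sqrt N$ law only in a *frustrated* network.

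### D. Solvable cases and comparison with DMF theory

**Optimality of Theorem 1**

Take $F(x)=-\Lambda x$, $e=0$, $bc>d^2$, and $H(x)=\mathsf Wx$, where $\mathsf W$ is symmetric with zero diagonal. Then $\lambda=\Lambda+d$. Assume that $\lambda\mathsf I-\mathsf W$ has positive eigenvalues $\lambda_j$. Their sum is $N\lambda$.

The components $(\hat x_j,\hat y_j)$ along orthonormal eigenvectors are independent Ornstein-Uhlenbeck processes. Their drift matrices have trace $-\lambda_j$ and determinant $D_j=\lambda_jd+bc-d^2>0$, so they are stable. The stationary covariance equations give
$$\operatorname{Var}\hat x_j=\frac{\beta^2}{2\lambda_j}\Big(1+\frac{d^2}{D_j}\Big),\qquad \operatorname{Var}\Big(\hat x_j-\frac db\,\hat y_j\Big)=\frac{\beta^2}{2\lambda_j}. \tag{17}$$

Choose $v^j$ along the $j$th eigenvector and $Y=\hat x_j-(d/b)\hat y_j$. At $t=0$ the mean rises at the rate $A\sqrt N$, so
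$$\delta t_j^{-2}=2NA^2\lambda_j/\beta^2.$$
*The sum rule (8) is therefore an equality for every such network.*

For uniform inhibition, $\mathsf W_{ij}=-\kappa$ for $i\ne j$, the uniform mode has $\lambda_1=\lambda+(N-1)\kappa$. All other modes have $\lambda_j=\lambda-\kappa$. As $\kappa\uparrow\lambda$, the error $\delta t_1$ tends to the right-hand side of Eq. (9). The constant in that bound is optimal for every $N$.

**Optimality of Theorem 2**

For $c=0$ and $\Lambda>0$ we have $K=e^{-\Lambda t}$ and $\tau_0=\infty$. Letting $\tau\to\infty$, Eq. (15) becomes
$$\delta t\ge\frac{\beta}{A\sqrt{2\Lambda N}} \tag{18}$$
at all latencies. Uncoupled linear neurons attain it with $Y=X$ at $t=0$. For independent cubic neurons, $\delta t_{og}=\delta t_{o\ell}/\sqrt N$ exactly, so the order $N^{-1/2}$ occurs there too.

**Coupling-strength dependence in DMF theory**

To leading order in $\beta$, the DMF equations at a stable rest point are the covariance equations of the linear network above, with $\mathsf W_{ij}=wG'(\mu_1)/N$ for $i\neq j$. We keep the rest point fixed by a holding current while $w$ is varied. Within this approximation, the global jitter at the onset is
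$$\delta t_{og}=\frac{\beta\,(1+d^2/D_1)^{1/2}}{A\sqrt{2N\,[\lambda-(1-1/N)\,wG'(\mu_1)]}}. \tag{19}$$

For bounded $w$ this is a $1/\sqrt N$ law. Inhibition reduces the jitter until the local modes lose stability at $wG'(\mu_1)=-N\lambda$. There Eq. (19) meets the exact bound (9), up to a factor below $1.001$ for the parameters above. The instability arises from the exclusion of self-couplings, which is negligible at bounded $w$ and large $N$.

For $A=0.1$, $\beta=0.01$, $N=100$ and the weak-noise value $\lambda=0.053$, we get $\delta_0=0.031$. Reference [4] reports $\delta t_{og}=0.037$ from DMF theory and $0.041$ from simulations. The limit (9) is $0.0031$.

## III. CLUSTER CONSISTING OF SENSOR AND OUTPUT NEURONS

### A. Formulation

In the examples just given, the precise response is a small displacement of a linear system. We now show that the $1/N$ law also holds for a full threshold crossing of a cubic FN neuron which does not fire spontaneously during a prescribed period.

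A holding current $h_*$ places the equilibrium of an isolated neuron at $x_*=-1/3$, $y_*=(bx_*+e)/d$. Write $\xi_i=x_i-x_*$ and $\eta_i=y_i-y_*$. Then
$$f(\xi)\equiv F(x_*+\xi)-F(x_*)=-k\xi\,[\xi^2-(2+a)\xi+1+5a/3].$$
The bracket has discriminant $a^2-8a/3<0$. Hence, for some $\nu>0$,
$$\xi f(\xi)\le-2\nu(\xi^2+\xi^4). \tag{20}$$

We divide the cluster into $n=N-1$ sensors, $i=1,\dots,n$, and one output neuron, $i=0$. With a constant $\kappa_0$ fixed in Appendix C, put
$$\kappa=\frac{\kappa_0}{1+\beta^2\ln N},\qquad L=\kappa n,\qquad g=\frac{A}{2(\theta-x_*)}.$$
We first take linear synapses:
$$H_i=h_*-\kappa\sum_{j\ge1,\,j\ne i}\xi_j-g\,\xi_0\quad(i\ge1),\qquad H_0=h_*+\frac{\kappa L}{g}\sum_{j\ge1}\xi_j. \tag{21}$$
The sensors inhibit each other and excite the output neuron, which inhibits them in return. The sigmoid version is obtained by replacing each $\xi_j$ in Eq. (21) by $4\alpha[G(x_j)-G(x_*)]$. It has the form (3).

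Let an overline denote the average over the sensors. Define
$$u=L\overline\xi,\qquad\omega=g\xi_0,\qquad m=\overline{f(\xi)+\kappa\xi-c\eta},\qquad r=\frac gL[f(\xi_0)-c\eta_0].$$
With $I=A\Theta(t)$, Eqs. (1) and (21) give exactly
$$d\xi_i=[f(\xi_i)+\kappa\xi_i-c\eta_i-u-\omega+I]\,dt+\beta\,dW_i\qquad(i\ge1), \tag{22}$$
$$du=L(m-u-\omega+I)\,dt+\frac{L\beta}{\sqrt n}\,d\tilde W, \tag{23}$$
$$d\omega=[L(u+r)+gI]\,dt+g\beta\,dW_0, \tag{24}$$
where $\tilde W=n^{-1/2}\sum_{i\ge1}W_i$. The output neuron reaches $\theta$ when $\omega=A/2$.

### B. Firing-time precision

**Theorem 3.** *Fix the parameters $k,a,b,c,d,e,\theta$ of the cubic model, the input height $A$, a level $\epsilon\in(0,1/2)$ and a duration $t_0>0$. There are constants $C$ and $\beta_0>0$ with the following property.*

*Whenever $1/N\le\beta\le\beta_0$, there is a network of the form (3) without self-couplings, with $\alpha$ depending on $N$ and $\beta$, and there are times $0<t_1<t_2\le2t_1$ with*
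$$t_2\le C\,\frac{1+\beta^2\ln N}{N},\qquad t_2-t_1\le C\,\frac{\beta\,(1+\beta^2\ln N)}{N}. \tag{25}$$
*Every resting law of this network has $\lambda\le C$. In every resting law, and for the uniform input, the following hold together with probability at least $1-\epsilon$.*

*(a) The output voltage is below $\theta$ throughout $[-t_0,t_1]$ and above $\theta$ at $t_2$.*

*(b) With the same noises and no input, it is below $\theta$ throughout $[-t_0,t_2]$.*

*(c) All voltages satisfy $|x_i|<C(1+\beta^2\ln N)^{1/2}$ on $[-t_0,t_2]$.*

The proof is given in Appendix C. In the fast time $Lt$, Eqs. (23) and (24) describe a damped oscillator driven by the step. We show that all other terms disturb it by $O(\beta)$, uniformly in $N$. The crossing time is then uncertain by $O(\beta/L)$. The logarithm in $\kappa$ serves to exclude spontaneous firings.

The three theorems combine in the range
$$N^{-1}\le\beta\le\min\{\beta_0,(\ln N)^{-1/2}\}.$$
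Theorem 3 gives a firing window of width $O(\beta/N)$, with bounded $\lambda$ and with voltages in a fixed interval. By Eq. (10), this order is optimal among networks without self-couplings and with bounded $\lambda$.

Now take $\mathcal I$ to be that interval, and fix $\tau<\min\{t_0,\tau_0\}$. By Eq. (16), any neuron of an excitatory network confined to $\mathcal I$, with $t_2\le\tau/2$, has a window at least a constant times $\beta/\sqrt N$. Under these conditions, inhibition improves the best attainable precision by a factor of at least a constant times $\sqrt N$.

## IV. CONCLUSION AND DISCUSSION

We have studied the onset response of stationary noisy neuron ensembles without restricting the wiring or strength of their instantaneous couplings. The results are as follows.

(i) Without self-couplings, timing precision obeys the sum rule (8). Its consequence is the $1/N$ limit (9), whose constant is optimal.

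(ii) For increasing readouts, bounded leak and latencies below $\tau_0$, excitatory networks cannot beat the $1/\sqrt N$ law. In this regime, the law found in Ref. [4] is a lower bound which follows from monotonicity and needs no independence between neurons.

(iii) For small $\beta\geq1/N$, a cubic FN network with inhibition attains the order $\beta/N$ in its firing time, up to the factor $1+\beta^2\ln N$.

The limit (9) differs from the statistical limit for locating a step. An ideal observer of all the noisy input currents achieves an error of order $\beta^2/(NA^2)$ [19]. Equation (9) exceeds this scale by the factor $A/(\beta\sqrt{2\lambda})$, which is about 30 for the parameters of Sec. II D. For weak noises, it is therefore the damping of the neurons that limits the precision.

Some restrictions should be noted. We have not treated transmission delays, inputs of finite rise time, or responses after the end of a rectangular spike. Beyond $\tau_0$ the recovery variable can act as a delayed inhibition, and we do not know whether excitatory networks can exploit it. The network of Sec. III uses strong synapses in the nearly linear part of the sigmoid, and its sensors make synapses of both signs. It establishes attainability and is not proposed as a physiological circuit. Whether the logarithm in Eq. (25) can be reduced at fixed $\beta$ remains open.

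## APPENDIX A: DERIVATION OF EQS. (11) AND (12)

Let $B(z)$ be the drift of Eqs. (1) and (2) at $v=0$. Without self-couplings,
$$\langle\operatorname{div}B\rangle_{\mathsf P}=-N\lambda.$$
Our assumptions also give, for some network-dependent $M_0\ge0$,
$$(z-z')\cdot[B(z)-B(z')]\le M_0|z-z'|^2. \tag{A1}$$
Solutions therefore exist for all times. They are continuously differentiable in the initial state, with derivative bounded by $e^{M_0t}$. The constant $M_0$ will not enter the result.

**(1) The trace.** Since the noise is degenerate, we regularize the resting density $p$, in the manner of the commutator lemma of Ref. [20].

Let $Z$ have law $\mathsf P$, and let $\Xi$ be an independent standard Gaussian vector in $\mathbb R^{2N}$. For $0<\sigma\le1$, let $p_\sigma$ be the density of $Z_\sigma=Z+\sigma\Xi$, and put $S=\nabla\ln p_\sigma$. Differentiating the Gaussian kernel gives
$$-\sigma S(Z_\sigma)=\langle\Xi\mid Z_\sigma\rangle\equiv\chi_\sigma,\qquad \sigma^2\nabla S(Z_\sigma)=\operatorname{Cov}(\Xi\mid Z_\sigma)-\mathsf I. \tag{A2}$$

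For fixed $\sigma$ we have $|\ln p_\sigma(z)|\le C(1+|z|^2)$, because $p_\sigma$ is bounded and some ball carries half of the mass of $\mathsf P$. Jensen's inequality gives
$$\exp\big\langle\tfrac12|\Xi|^2\,\big|\,Z_\sigma=z\big\rangle\le\big\langle e^{|\Xi|^2/2}\,\big|\,Z_\sigma=z\big\rangle=\frac{(2\pi\sigma^2)^{-N}}{p_\sigma(z)}.$$
Thus $S$ and $\nabla S$ grow at most polynomially. For any $C^1$ function $\phi$ which has polynomial growth together with its gradient, Gaussian integration by parts gives
$$\langle\partial_j\phi(Z_\sigma)\rangle=-\langle\phi(Z_\sigma)S_j(Z_\sigma)\rangle. \tag{A3}$$

Define $J^\sigma_{ij}=\langle S_i(Z_\sigma)S_j(Z_\sigma)\rangle$ for the $N$ voltage coordinates. Stationarity and Itô's formula give $\langle\mathcal L\psi\rangle_{\mathsf P}=0$ for $\psi(z)=\langle\ln p_\sigma(z+\sigma\Xi)\rangle$. By Eq. (A3), this reads
$$\frac{\beta^2}2\operatorname{Tr}J^\sigma=\langle B(Z)\cdot S(Z_\sigma)\rangle=-\langle\operatorname{div}B(Z_\sigma)\rangle+\Big\langle\frac{B(Z_\sigma)-B(Z)}\sigma\cdot\chi_\sigma\Big\rangle. \tag{A4}$$

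The difference quotient is bounded in $L^2$ as $\sigma\to0$, since all moments are finite. Continuity of translations in $L^1$ and $\langle\Xi\rangle=0$ give
$$\langle|\chi_\sigma|\rangle\le\big\langle|\Xi|\,\|p(\cdot-\sigma\Xi)-p\|_{L^1}\big\rangle\to0.$$
As $\chi_\sigma$ is bounded in $L^4$, it also tends to zero in $L^2$. Hence $\operatorname{Tr}J^\sigma\to2N\lambda/\beta^2$. The matrices $J^\sigma$ are positive semidefinite, so a subsequence converges to a matrix $J$ satisfying Eq. (11).

Write $\partial_v=\sum_iv_i\,\partial/\partial x_i$, and let $\phi$ be a bounded $C^1$ function with bounded gradient. We use Eq. (A3), $\langle S(Z_\sigma)\rangle=0$ and the Schwarz inequality, and pass to the limit:
$$\langle\partial_v\phi\rangle_{\mathsf P}^2\le(v^{\mathsf T}Jv)\operatorname{Var}_{\mathsf P}\phi. \tag{A5}$$
The choice $\phi=\tanh(v\cdot x)$ shows that $J$ is positive definite. In particular $\lambda>0$.

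**(2) Propagation in time.** First let $Y_t$ be a bounded $C^1$ function, with bounded gradient, of finitely many values $z(t+r_j)$. Let $\phi_t(z)$ be its expectation when the stimulated network starts from $z$. By Eq. (A1), $\phi_t$ is admissible in Eq. (A5).

Let $z^0$ be the unstimulated solution with the same initial state and noises. The Markov property and stationarity give
$$\langle Y_{t+\delta}\rangle-\langle Y_t\rangle=\langle\phi_t(z(\delta))-\phi_t(z^0(\delta))\rangle.$$
The quotient $[z(\delta)-z^0(\delta)]/\delta$ is bounded by $|v|e^{M_0\delta}$ and tends to $(v,0)$ on every path. The right derivative of $\langle Y_t\rangle$ is therefore $\langle\partial_v\phi_t\rangle_{\mathsf P}$.

Since $\phi_t(z(0))$ is a conditional expectation of $Y_t$, we have $\operatorname{Var}_{\mathsf P}\phi_t\le\operatorname{Var}Y_t$. Equation (A5) and integration in $t$ now prove Eq. (12) for these observables.

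Let $\mathsf Q_s$ be the law of the path segment on $[s,s+\ell]$. The functionals just used are dense in $L^2$ of the finite measure $\mathsf Q_t+\mathsf Q_{t'}+\int_t^{t'}\mathsf Q_s\,ds$. Both sides of Eq. (12) are continuous in this norm. This proves the general case. ∎

## APPENDIX B: DERIVATION OF EQS. (15) AND (16)

Fix $0<\delta\le t_2<\tau$, and put $s_0=t_2-\tau<0$. Define
$$h(s)=\frac{A\int_{t_2-\delta}^{t_2}K(s')\,ds'}{\Gamma(t_2,\tau)^2}\,K(t_2-s)\qquad(s_0\le s\le0),$$
and $h=0$ elsewhere. Then $h\ge0$ and
$$\int_{s_0}^0K(t_2-s)h(s)\,ds=A\int_0^\delta K(t_2-s)\,ds. \tag{B1}$$

We run two copies of the network with the same noises, from the same state at time $-\tau$, drawn from the resting law. Copy 1 receives the input at time $0$. Copy 2 receives it at time $\delta$, and each of its neurons also receives the current $h$.

**Lemma.** *Let $t_*\le t_2$. Suppose that during $[s_0,t_*]$ the voltages of both copies lie in an interval on which $F'\ge-\Lambda$. Then $x_i^{(2)}\ge x_i^{(1)}$ on $[s_0,t_*]$ for all $i$.*

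*Proof.* Let $\Delta$ denote copy 2 minus copy 1. The differences vanish at $s_0$ and satisfy
$$\Delta x_i'=a_i(s)\Delta x_i-c\Delta y_i+\Delta H_i+h-A1_{[0,\delta]},\qquad\Delta y_i'=b\Delta x_i-d\Delta y_i.$$
Here $a_i(s)\ge-\Lambda$ is the average of $F'$ between the two voltages.

For fixed $i$ and $t\le t_*$, we solve the adjoint equations
$$k'(s)=a_i(t-s)k-b\tilde k,\qquad\tilde k'=ck-d\tilde k,\qquad k(0)=1,\quad\tilde k(0)=0.$$
Differentiating $k(t-s)\Delta x_i(s)-\tilde k(t-s)\Delta y_i(s)$ with respect to $s$ gives
$$\Delta x_i(t)=\int_{s_0}^tk(t-s)\,[\Delta H_i(s)+h(s)-A1_{[0,\delta]}(s)]\,ds. \tag{B2}$$

As long as $k>0$, the ratios $\rho=\tilde k/k$ and $\rho_0=\tilde K/K$ are nonnegative and obey
$$\rho'\le c+(\Lambda-d)\rho+b\rho^2,\qquad\rho_0'=c+(\Lambda-d)\rho_0+b\rho_0^2.$$
Both start at zero, so $\rho\le\rho_0$. Moreover $\rho_0$ is nondecreasing, since it solves an autonomous scalar equation with $\rho_0'(0)\ge0$. Therefore
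$$(\ln k)'(s)\ge-\Lambda-b\rho_0(s)\ge-\Lambda-b\rho_0(s+t_2-t)=(\ln K)'(s+t_2-t).$$
It follows that $k$ stays positive on $[0,t-s_0]$, and that $k(t-s)/K(t_2-s)$ is nonincreasing in $s$.

For $t\le0$, the last two terms in Eq. (B2) clearly give a nonnegative contribution. For $t>0$, their contribution is at least
$$\frac{k(t)}{K(t_2)}\Big[\int_{s_0}^0K(t_2-s)h(s)\,ds-A\int_0^\delta K(t_2-s)\,ds\Big]=0.$$

Put $n_-(s)=\max_j\max\{-\Delta x_j(s),0\}$. Since $H_i$ is nondecreasing and Lipschitz, $\Delta H_i\ge-Cn_-$. The kernels $k$ are bounded on each path. Equation (B2) thus gives $n_-(t)\le C'\int_{s_0}^tn_-(s)\,ds$, and Gronwall's inequality yields $n_-=0$. ∎

The current $h$ is a deterministic shift of the $N$ noises. Its Cameron-Martin norm is
$$\varrho=\frac{\sqrt N}{\beta}\|h\|_{L^2}=\frac{A\sqrt N}{\beta}\,\frac{\int_{t_2-\delta}^{t_2}K(s)\,ds}{\Gamma(t_2,\tau)}. \tag{B3}$$
The shifted law has density $\exp(\varrho\,\mathcal N-\varrho^2/2)$, where $\mathcal N$ is a standard normal variable under the unshifted law. Without the shift, copy 2 is in law a time translate of copy 1.

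**Proof of (a).** Take $t_2=t+\ell+\delta$, with $\delta$ small. The lemma gives $Y^{(1)}_{t+\delta}\le Y^{(2)}_{t+\delta}$. Changing the measure and using the Schwarz inequality, we get
$$\langle Y_{t+\delta}\rangle\le\langle Y_t\rangle+\sqrt{\operatorname{Var}Y_t}\,\big(e^{\varrho^2}-1\big)^{1/2}.$$
Subtracting $\langle Y_t\rangle$, dividing by $\delta$ and letting $\delta\to0$ proves Eq. (15).

**Proof of (b).** Take $\delta=t_2-t_1$. Let $\mathcal A_1$ be the event in the hypothesis for copy 1. Let $\mathcal A_2$ be the same event, translated by $\delta$, for copy 2.

These events are disjoint. On their intersection, the lemma would apply up to the firing time $T$ of copy 1, and $\delta\le t_1<T\le t_2$. It would give $R(x^{(2)}(T))\ge\theta$. But $\mathcal A_2$ forbids a crossing in $[\delta,t_2]$.

Thus $\operatorname{Prob}(\mathcal A_2)\le\epsilon$, whereas without the shift this probability is at least $1-\epsilon$. Among events of a given unshifted probability, the shifted probability is smallest for a lower tail of $\mathcal N$. Hence
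$$\Phi\big(\Phi^{-1}(1-\epsilon)-\varrho\big)\le\epsilon,$$
that is, $\varrho\ge2\Phi^{-1}(1-\epsilon)$. Since $K$ is nonincreasing on $[0,\tau_0)$, Eq. (B3) gives Eq. (16). ∎

## APPENDIX C: PROOF OF THEOREM 3

Constants $C$ may depend on the fixed data of the theorem, but not on $N$, $\beta$ or the resting law. We take
$$\kappa_0=\min\{1,\nu,A^2/(256C_0)\},$$
where $C_0$ is the absolute constant in Eq. (C8) below. Since $N\ge1/\beta_0$, a small $\beta_0$ makes $N$ large. In particular we may assume
$$\sqrt N\le L\le N,\qquad1/L\le C\beta,\qquad g^2(\ln N)/L\le\kappa_0,\qquad\beta\le1. \tag{C1}$$
Steps (1)-(3) treat the linear synapses (21). In Steps (1) and (2) there is no input.

**(1) Moments at rest.** Put
$$q_i=\tfrac12\Big(\xi_i^2+\frac cb\eta_i^2\Big),\qquad E=\overline q+\frac{g^2}{L^2}q_0,\qquad M=\overline{\xi^4},\qquad\nu_1=\min\{\nu,2d\}.$$
Equations (20)-(22) give
$$\begin{aligned}\mathcal Lq_i&\le-\nu_1(q_i+\xi_i^4)-\xi_i(u+\omega)+\beta^2/2\qquad(i\ge1),\\ \mathcal Lq_0&\le-\nu_1(q_0+\xi_0^4)+Lu\omega/g^2+\beta^2/2.\end{aligned} \tag{C2}$$
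Since $\overline\xi=u/L$, the coupling terms in $\mathcal LE$ add up to $-u^2/L\le0$. The quadratic variation of $E$ grows at a rate of at most $C\beta^2E$. Thus
$$\mathcal LE\le-\nu_1(E+M)+C\beta^2,\qquad\mathcal L(E^2)\le-2\nu_1E(E+M)+C\beta^2E. \tag{C3}$$

Stationarity yields $\langle E+M\rangle\le C\beta^2$ and $\langle EM\rangle\le C\beta^4$. We also have $|f(\xi)|\le C(|\xi|+|\xi|^3)$ and $(\overline{|\xi|^3})^2\le2EM$. Therefore
$$m^2\le CE(1+M),\qquad\langle m^2\rangle\le C\beta^2. \tag{C4}$$

For the output neuron, Eqs. (23) and (C2) give
$$\mathcal L(\tfrac12u^2+g^2q_0)\le L(um-u^2)-\nu_1g^2(q_0+\xi_0^4)+CL\beta^2.$$
As $um-u^2\le m^2/4$, we get $\langle q_0+\xi_0^4\rangle\le CL\beta^2$. Together with $L\le N$ and the bound on $\langle E\rangle$, this proves $\lambda\le C$. Writing $\|\cdot\|_j$ for the norm in $L^j(\mathsf P)$, we also obtain
$$\|r\|_{4/3}\le\frac CL\big[(L\beta^2)^{1/2}+(L\beta^2)^{3/4}\big]\le C\beta. \tag{C5}$$

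Let $\zeta=(u,\omega)^{\mathsf T}$ and $\mathsf S=\begin{pmatrix}-1&-1\\1&0\end{pmatrix}$, so that $\|e^{s\mathsf S}\|\le Ce^{-s/2}$. For $t\ge-t_0$,
$$\zeta(t)=e^{L(t+t_0)\mathsf S}\zeta(-t_0)+L\int_{-t_0}^te^{L(t-s)\mathsf S}\binom{m(s)}{r(s)}ds+U(t). \tag{C6}$$
In the fast time $Lt$, the process $U$ is an Ornstein-Uhlenbeck process started at zero. Its drift matrix is $\mathsf S$, and its noise amplitudes are at most
$$\sigma_*=\beta(\kappa+g^2/L)^{1/2}\le C\beta.$$

We take $L^{4/3}$ norms in Eq. (C6), use stationarity, and let $t\to\infty$. The same procedure applies to Eq. (2). The results are
$$\|\zeta\|_{4/3}\le C\beta,\qquad\|\eta_i\|_j\le(b/d)\|\xi_i\|_j\quad(j\ge1). \tag{C7}$$

**(2) Paths at rest.** We show that the following bounds hold together on $[-t_0,2/L]\subset[-t_0,1]$, with probability at least $1-\epsilon/2$. Each of the finitely many exceptional probabilities can be made as small as required by increasing $C$ and then decreasing $\beta_0$.

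*(i) $E+M\le C\beta^2$, and hence $|m|\le C\beta$ by Eq. (C4).*

By Eq. (C3), $E(t)+C\beta^2(1-t)$ is a nonnegative supermartingale on $[-t_0,1]$. The maximal inequality gives the bound on $E$.

For $M$ we use differences between sensors, in which the common current $u+\omega$ cancels. Put
$$q_{ij}=\tfrac12\big[(\xi_i-\xi_j)^2+(c/b)(\eta_i-\eta_j)^2\big],\qquad D=n^{-2}\sum_{i,j\ge1}q_{ij}^2.$$
Since $F'$ is bounded above, $\mathcal L(q_{ij}^2)\le C(q_{ij}^2+\beta^2q_{ij})$. Hence $e^{-Ct}(D+\beta^4)$ is a nonnegative supermartingale. By Eq. (C7), $\langle D\rangle\le C\langle M\rangle\le C\beta^2$. The maximal inequality gives $D\le C\beta^2$. Finally, Jensen's inequality gives $M\le C(D+E^2)$.

*(ii) $|U|\le A/8$ throughout, and $|U|\le C\beta$ on $[0,2/L]$.*

On any interval of length $2/L$, the Gaussian bound on the initial value and the reflection principle for the driving noise give
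$$\operatorname{Prob}(\sup|U|>y\sigma_*)\le C_0e^{-y^2/C_0}. \tag{C8}$$
Here $C_0$ depends only on $\mathsf S$. This proves the second claim.

For the first, we cover $[-t_0,2/L]$ by at most $(t_0+2)N$ such intervals and take $y^2=2C_0\ln N$. The exceptional probability is $O(1/N)$. By Eq. (C1), $\sigma_*^2\ln N\le2\kappa_0$. Thus $y\sigma_*\le2\sqrt{C_0\kappa_0}\le A/8$.

*(iii) $|\omega|<A/4$ throughout, and $|\omega|\le C\beta$ on $[0,2/L]$.*

By Eq. (C7) and Markov's inequality, we may assume $|\zeta|+|\eta_0|\le C\beta$ at time $-t_0$. Until $|\omega|$ first reaches $A/2$, both $\xi_0$ and $\eta_0$ are bounded by constants. During this period $|r|\le C/L\le C\beta$.

Equation (C6) and (i) then give $|\zeta-U|\le C\beta$. By (ii), $|\omega|\le A/8+C\beta<A/4$. The level $A/2$ is therefore never reached, and both claims follow.

*(iv) $\max_{i\ge1}q_i\le C(1+\beta^2\ln N)$.*

Put $\vartheta=2\beta^2/\nu_1$, and define
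$$Q=\vartheta\ln\sum_{i\ge1}e^{q_i/\vartheta},\qquad P_i=e^{(q_i-Q)/\vartheta}.$$
Then $Q\ge\max_iq_i$. The $P_i$ sum to one and their entropy is at most $\ln n$, so $\sum_iP_iq_i\ge Q-\vartheta\ln n$. Equation (C2) and Young's inequality give
$$\mathcal LQ\le\sum_iP_i\Big(\mathcal Lq_i+\frac{\beta^2}{\vartheta}q_i\Big)\le-\frac{\nu_1}2Q+\beta^2\ln n+C|\zeta|^{4/3}+\frac{\beta^2}2.$$

Stationarity and Eq. (C7) yield $\langle Q\rangle\le C(1+\beta^2\ln N)$. If we drop the negative term, Itô's formula bounds $Q(t)$ on $[-t_0,1]$ by a nonnegative submartingale whose mean is of the same order. Doob's inequality proves (iv).

**(3) Response to the input.** We work on the event of Step (2), for $0\le t\le2/L$. Let $\Delta$ denote the stimulated minus the unstimulated solution, with the same noises. Let $E_\Delta$ be the quadratic form $E$ evaluated on these differences.

The coupling terms again give a nonpositive contribution, and $F'$ is bounded above. Hence
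$$E_\Delta'\le CE_\Delta+C\sqrt{E_\Delta},\qquad E_\Delta(0)=0,$$
and so $E_\Delta\le C/L^2$. Since $L\ge\sqrt N$, it follows that
$$\overline{\Delta\xi^2+\Delta\eta^2}\le C/L^2,\qquad\max_{i\ge0}(|\Delta\xi_i|+|\Delta\eta_i|)\le C. \tag{C9}$$

Consequently $|f(\xi_i+\Delta\xi_i)-f(\xi_i)|\le C|\Delta\xi_i|(1+\xi_i^2)$. The Schwarz inequality and (i) give $|\Delta m|\le C/L$, and (iii) gives $|\Delta r|\le C/L$. By Eqs. (23) and (24), $\Delta\zeta$ therefore satisfies, in the fast time,
$$\Delta\zeta'=\mathsf S\Delta\zeta+(A,0)^{\mathsf T}+O(1/L).$$

Let $\Omega$ solve $\Omega''+\Omega'+\Omega=A$ with $\Omega(0)=\Omega'(0)=0$. By (iii) and $1/L\le C\beta$, the stimulated output obeys
$$|\omega(t)-\Omega(Lt)|\le C\beta\qquad(0\le t\le2/L). \tag{C10}$$

We have $\Omega'(s)=(2A/\sqrt3)e^{-s/2}\sin(\sqrt3s/2)>0$ on $(0,2]$, and $\Omega(2)>0.8A$. Thus $\Omega$ crosses $A/2$ at a unique $s_*\in(0,2)$, with positive slope. Set
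$$t_1=(s_*-C_1\beta)/L,\qquad t_2=(s_*+C_1\beta)/L.$$

We take $C_1$ large and then $\beta_0$ small. Then $0<t_1<t_2\le\min\{2t_1,2/L\}$, and Eq. (C10) gives $\omega<A/2$ on $[0,t_1]$ and $\omega(t_2)>A/2$. These times satisfy Eq. (25). Together with (iii), (iv) and Eq. (C9), this proves (a)-(c) for linear synapses, with probability at least $1-\epsilon/2$ in every resting law.

**(4) Sigmoid synapses.** Fix $N$ and $\beta$. The function $4\alpha[G(x)-G(x_*)]$ is bounded in modulus by $|x-x_*|$. As $\alpha\to\infty$, it converges to $x-x_*$ locally uniformly, together with its derivative. Equation (4) therefore holds with constants independent of $\alpha$.

Take any sequence $\alpha_j\to\infty$ and any resting laws $\mathsf P_j$ of the sigmoid networks. By Eq. (4), a subsequence converges weakly, with all moments, to a law $\mathsf P$. For each noise path, solutions depend continuously on the initial state and on the drift. Hence the joint laws of the stimulated and unstimulated paths converge on bounded time intervals. In particular, $\mathsf P$ is a resting law of the network (21).

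Conditions (a)-(c) are strict inequalities on compact time intervals, so they define an open set of pairs of paths. The lower limit of their probabilities along the subsequence is therefore at least $1-\epsilon/2$. The values of $\lambda$ converge as well.

Thus, after $C$ is increased by one, the theorem cannot fail along a sequence $\alpha_j\to\infty$. It holds for every sufficiently large $\alpha$ and all resting laws. ∎
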